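# On the number of scalar washout filters needed to stabilize Nash equilibria in two-team zero-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalogiannis, Panageas and Vlatakis-Gkaragkounis proposed KPV-GDA, which adds one washout filter to gradient descent-ascent. With scalar gains, it converges locally to a Nash equilibrium of a two-team zero-sum game under a spectral condition. We ask how many filters it takes to remove that condition, if the gains stay scalar and every filter pulls the strategy towards a running average.

No fixed number suffices, even in games of fixed size. For every $r$ we construct an open set of 2-vs-2 games with ten actions per player whose unique equilibrium is unstable under $r$ filters, however each player tunes her parameters. The obstruction is an elliptic curve.

Yet in almost every game, finitely many filters, tuned to the game and shared within each team, locally stabilize some equilibrium. Their number is $O(\kappa)$, where $1/\kappa$ is a normalized spectral gap determined by the Hessian. For parameters shared within teams we prove a matching $\Omega(\kappa)$ worst-case lower bound.

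## 1 Introduction

In a two-team zero-sum game, teammates have a common payoff but randomize independently. The resulting min-max problem is nonconvex-nonconcave, and the guarantees of two-player learning are lost. Kalogiannis et al. (2023) made this concrete with generalized matching pennies (GMP). The only Nash equilibrium (NE) of this four-player game is unstable, at small step sizes, under gradient descent-ascent (GDA) and three of its standard variants.

**Washout filters.** Their remedy, KPV-GDA, keeps a running average of the strategies and feeds the deviation from it back into the update. This device is known in control as a washout filter (Hassouneh et al., 2004). Their Theorem 3.4 stabilizes equilibria with invertible Hessian, but it uses gain matrices that may couple the players. Their Theorem 3.5 uses scalar gains, which keep the method uncoupled, but it restricts the spectrum of the game. Their experiments on small random games suggest that scalar gains work much more widely.

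**The optimization point of view.** Computing an NE is PPAD-complete already for 2-vs-2 polymatrix games (Anagnostides et al., 2026; see also Bernasconi et al., 2026). Such results do not address local stability, or games of fixed size. There one could still hope that a second or third filter, or separate tuning for each player, removes the spectral condition. This leads to our question:

> *How many scalar washout filters are needed before some Nash equilibrium of a two-team zero-sum game becomes locally stable?*

**Our results.** All our statements concern local stability. Gains are scalar, have the signs used in Theorem 3.5 of Kalogiannis et al., and may be chosen with full knowledge of the game.

First, the number of filters is not bounded by any function of the size of the game (Theorem 3.1). This holds on open sets of 2-vs-2 games with ten actions and a unique NE, and it allows every player her own parameters. The bound applies to a wider class of finite-memory rules, which includes optimism and momentum.

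Second, we characterize the regular equilibria that can be stabilized when teammates share their parameters (Theorem 3.2). Apart from pure equilibria, they are those with index zero and a positive spectral gap, and $O(\kappa)$ filters suffice for them. Almost every game has a stabilizable equilibrium (Theorem 3.3). So almost every game in our first result does yield to finitely many filters.

Third, $\Omega(\kappa)$ shared filters are necessary in a many-player relative of GMP (Theorem 3.4).

Finally, with two actions per player and separate parameters, one filter suffices in almost every game (Theorem 3.5).

**Existing limits on higher-order learning.** Toonsi and Shamma (2023, 2025) stabilize any regular fully mixed NE with uncoupled filters that may be matrix-valued and internally unstable. Their non-universality results fix the rule before the game, or ask one rule to serve two games. Abdelraouf et al. (2026) give population games in which no stable scalar filter of any order stabilizes an interior NE under replicator dynamics. These results do not quantify memory. In our lower bounds the rule is chosen after the game, and too little memory fails where more memory succeeds. Appendix A discusses other work.

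## 2 Preliminaries

**Our setting.** Team $A$ chooses $x\in\mathcal X$ and team $B$ chooses $y\in\mathcal Y$. Both sets are products of simplices, one per player. Members of $B$ receive the multilinear payoff $U(x,y)$, and members of $A$ receive $-U(x,y)$. The game is *polymatrix* if $U$ is a sum of terms involving at most two players. "Open" and "almost every" refer to the vector space of payoffs, with the players and action sets fixed.

Let $z^*$ be an NE. Its support defines a face of $\mathcal X\times\mathcal Y$, with direction space $T=T_A\oplus T_B$. Put $n=\dim T_A$, $m=\dim T_B$ and $J=\operatorname{diag}(I_n,-I_m)$. Let $S$ be the Hessian of $U$ on $T$ at $z^*$, in orthonormal coordinates for each player. The diagonal block of each player in $S$ is zero. We call $z^*$ *regular* if $S$ is invertible and every unused action is strictly worse than the used ones.

**Index and gap.** The *index* of a regular NE is
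$$\iota(z^*)=\#\{\text{negative eigenvalues of }S\}-m .$$
The usual $\pm1$ index is $\operatorname{sign}\det(JS)=(-1)^{\iota}$.

Suppose that $\iota=0$ and $z^*$ is not pure. Then $n,m\ge1$, because $\operatorname{tr}S=0$. Let $\lambda_1(\tau)\le\dots\le\lambda_{n+m}(\tau)$ be the eigenvalues of $S+\tau J$. Define
$$\gamma=\min\Big\{-\lambda_m(0),\ \lambda_{m+1}(0),\ \min_{\tau\ge0}\frac{\lambda_{m+1}(\tau)-\lambda_m(\tau)}2\Big\},\qquad \kappa=\frac{\|S\|}{\gamma}.$$
The inner minimum is attained, since the difference tends to infinity with $\tau$.

**KPV-GDA with $r$ filters.** A player with strategy $z$ and own payoff gradient $g$ updates
$$z^+=\Pi_\Delta\Big\{z+\eta g-\eta\sum_{j=1}^r k_j(z-\theta_j)\Big\},\qquad \theta_j^+=\theta_j+\eta p_j(z-\theta_j). \tag{KPV$_r$}$$
Here $\Pi_\Delta$ is the projection onto her simplex, $\eta>0$, $k_j\ge0$ and $0<p_j\le1/\eta$. The scalar method of Kalogiannis et al. is the case $r=1$, with $\mathbf K=-k_1I$ and $\mathbf P=p_1I$ for all players. The parameters are *shared* if teammates use the same ones. Every NE gives a rest state, with all $\theta_j=z$.

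A method *stabilizes* $z^*$ if this rest state is locally exponentially stable. It is *unstable* at $z^*$ if its Jacobian there has a real eigenvalue greater than one, which rules out Lyapunov stability.

**Positive scalar rules.** At a fully mixed NE, our lower bounds apply to a larger class. Under a *scalar rule of order $d$*, a player stores $d$ vectors, the first being her strategy. Her update is time-invariant and smooth near a rest state. To first order, the deviations $\xi_1,\dots,\xi_d$ from rest satisfy
$$\xi_j^+=\sum_{l=1}^d F_{jl}\,\xi_l+h_j\,g,\qquad F\in\mathbb R^{d\times d},\ h\in\mathbb R^d,$$
where all vectors are taken tangent to her simplex.

The rule is *positive* if the rational function $G(\zeta)=e_1^\top(\zeta I-F)^{-1}h$ has a pole at $1$ and is finite and positive on $(1,\infty)$. Informally, the player accumulates payoffs and moves towards an action whose advantage grows exponentially. The function $c=1/G$ then has degree at most $d$, and
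$$c(1)=0,\qquad 0<c<\infty\ \text{ on }(1,\infty),\qquad c(\zeta)\to\infty\ \text{ as }\zeta\to\infty .$$

| Rule | Order | $c(\zeta)$, with $s=(\zeta-1)/\eta$ |
|---|---|---|
| GDA | $1$ | $s$ |
| Optimistic GDA | $2$ | $s\zeta/(2\zeta-1)$ |
| Momentum $\beta<1$ | $2$ | $s(\zeta-\beta)/\zeta$ |
| (KPV$_r$) | $r+1$ | $s+\sum_j k_js/(s+p_j)$ |

Both lower bounds start from the following observation.

**Lemma 2.1.** *Let $z^*$ be regular. Suppose that the players use* (KPV$_r$)*, or that $z^*$ is fully mixed and they use positive scalar rules. If the method is not unstable at $z^*$, then for every $\zeta\ge1$ the matrix*
$$M(\zeta)=S+J\operatorname{diag}\big(c_i(\zeta)I\big)$$
*has $n$ positive and $m$ negative eigenvalues. Here $c_i$ is the function of player $i$.*

If teammates use the same rule, put $\tau=(c_A+c_B)/2$ and $t=(c_A-c_B)/2$. Then $M=S+\tau J+tI$, and the conclusion reads
$$\lambda_m(\tau(\zeta))<-t(\zeta)<\lambda_{m+1}(\tau(\zeta))\qquad(\zeta\ge1). \tag{1}$$
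Thus the rational curve $(\tau,-t)$ must travel from $\tau=0$ to $\tau=\infty$ inside the corridor between two eigenvalue curves. Its degree is limited by the players' memory.

### 2.1 An illustrative example

In GMP with parameter $\omega\in(0,1)$, the eigenvalues of $S+\tau J$ are $\pm(\tau+\omega)$ and $\pm\sqrt{(\tau-\omega)^2+1}$. The index is zero and $\gamma=\omega$. The corridor contains the line $t=0$, so the two teams can satisfy (1) with identical rules. Our hard games have corridors that no curve of low degree can follow.

## 3 Main results

All proofs are in Appendix B.

### 3.1 No fixed number of filters suffices

**Theorem 3.1 (Unbounded memory at fixed size).** *For every $d$ there is a nonempty open set of 2-vs-2 zero-sum games with ten actions per player, containing a polymatrix game, in which every game has the following properties.*

1. *It has a unique NE, which is regular and fully mixed.*
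2. *Every profile of positive scalar rules of order at most $d$ is unstable at that NE. The rules may depend on the game and may differ among all four players.*

In particular, (KPV$_{d-1}$) is unstable for all parameters. The proof squeezes the corridor around an arc of an elliptic curve. Rational curves of bounded degree cannot approximate such an arc arbitrarily well.

### 3.2 Finitely many filters suffice in almost every game

**Theorem 3.2 (Exact criterion).** *Let $z^*$ be a regular NE. If it is pure, then* (KPV$_r$) *stabilizes it for all parameters. Otherwise:*

1. *If $\iota\ne0$, then* (KPV$_r$) *is unstable at $z^*$ for all $r$ and all parameters.*
2. *If $\iota=0$ and $\gamma=0$, it is unstable for all $r$ and all shared parameters.*
3. *If $\iota=0$ and $\gamma>0$, it stabilizes $z^*$ with $r=\lceil19\kappa\rceil$, suitable shared parameters, and any sufficiently small common step size.*

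**Theorem 3.3 (A stabilizable equilibrium exists).** *In almost every two-team zero-sum game, and in almost every polymatrix one, all NE are regular, at least one has index zero, and every non-pure NE of index zero has $\gamma>0$.*

Together these theorems give the following answer to our question.

**Corollary 3.1.** *Almost every two-team zero-sum game has an NE that* (KPV$_r$) *stabilizes with shared parameters, for some finite $r$. For every $r_0$, the 2-vs-2 games with ten actions that need more than $r_0$ filters, even with separate parameters, contain a nonempty open set.*

### 3.3 Matching pennies with a majority bonus

We now show that the bound $O(\kappa)$ has the right order.

**Definition of the game.** A *table* seats an even number $q$ of players from each team. Actions are $\pm1$, and $x_i,y_i\in[-1,1]$ denote their means. Let $W(x)=\mathbb E\,|\sigma_1+\dots+\sigma_q|$, where the $\sigma_i$ are independent signs with means $x_i$. For $\omega_A,\omega_B\in(0,1)$, the payoff of the table is
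$$\sum_{i=1}^q x_iy_i-\omega_AW(x)+\omega_BW(y). \tag{2}$$
Opponents play matching pennies in pairs and, as in GMP, each team is rewarded for agreeing. Our game consists of $N$ tables with disjoint players and different bonuses.

**Theorem 3.4 (The bound is tight for shared parameters).** *For every $N\ge2$ there is a nonempty open set of two-team zero-sum games with $O(N^3)$ players and two actions each, in which every game has the following properties.*

1. *It has a unique NE, which is regular and fully mixed, with $\iota=0$ and $\kappa\le24N+16$.*
2. *If team $A$ shares a positive scalar rule of order $d_A$, team $B$ shares one of order $d_B$, and $d_A+d_B<N$, then the method is unstable at that NE.*

*In particular,* (KPV$_r$) *with shared parameters needs $r\ge N/2-1$.*

### 3.4 Two actions and separate parameters

The last result shows that Theorem 3.1 needs more than two actions, and that Theorem 3.4 needs sharing.

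**Theorem 3.5.** *Almost every two-team zero-sum game with two actions per player has an NE that* (KPV$_1$) *stabilizes, if each player has her own suitably chosen $\eta$, $k_1$ and $p_1$.*

## 4 Conclusions and Open Problems

For almost every game, the spectral condition of scalar KPV-GDA can be traded for more filters. No bound in terms of the size of the game is possible, and for shared parameters the worst-case number is $\Theta(\kappa)$.

Our positive results tune the parameters to the Hessian and do not claim fast or global convergence. Our lower bounds do not cover matrix-valued gains or time-varying step sizes. We leave open the least number of actions for which Theorem 3.1 holds, which lies between three and ten. We also leave open the dependence on $\kappa$ when the size of the game is fixed.

## A Further related work

**Min-max methods.** Doubly smoothed GDA (Zheng et al., 2023) is an alternating-update analogue of (KPV$_1$) with shared parameters. Its guarantees assume one-sided convexity, concavity or a Kurdyka–Łojasiewicz condition. Shugart and Altschuler (2025) obtain convergence with time-varying, sometimes negative steps, which lie outside our class. Chinchilla et al. (2022) use the inertia of diagonally shifted Hessians to design Newton methods. Our scalar rules are close to the stationary linear iterations of Arjevani et al. (2016).

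**Control.** Smith and Sondergeld (1986) showed that the order of a stable compensator cannot be bounded by the order of the plant. Theorem 3.1 is a phenomenon of the same kind, with a different mechanism. Lemma 2.1 is an inertia version of the classical real-root argument, which Abdelraouf et al. (2026) use for a single filter.

**Borrowed techniques.** The large zero-sum term in the proof of Theorem 3.1 serves the same purpose as the lawyer and copy gadgets of Daskalakis et al. (2009) and Anagnostides et al. (2026). The existence part of Theorem 3.3 applies a Morse-index principle for saddle points (Lazer and Solimini, 1988) to the saddle envelope studied by Grimmer et al. (2023). Its gap part adapts the von Neumann–Wigner non-crossing rule. The proof of Theorem 3.5 separates time scales in the manner of Fisher and Fuller (1958).

## B Proofs

The *inertia* of an invertible symmetric matrix is the pair (number of positive eigenvalues, number of negative eigenvalues). A matrix is *Hurwitz* if all its eigenvalues have negative real part. If $\mathcal L$ is Hurwitz, then $I+\eta\mathcal L$ has spectral radius below one for all small $\eta>0$.

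### B.1 Proof of Lemma 2.1

Consider first (KPV$_r$) at a regular NE. Unused actions are strictly worse, so near the rest state $\Pi_\Delta$ acts as the orthogonal projection onto the affine hull of the support face. The update is therefore smooth, and its Jacobian is block triangular. The components normal to the face contribute the eigenvalues $0$ and $1-\eta p_j\in[0,1)$. The remaining block is the linear scalar rule on $T$. In all proofs it thus suffices to study that block.

On $T$, a deviation $\xi$ of the strategies produces the gradient $g=-JS\xi$ to first order. By the matrix determinant lemma, the characteristic polynomial of the closed loop is
$$\prod_i\det(\zeta I-F_i)^{\dim T_i}\cdot\det\big(I+\operatorname{diag}(G_i(\zeta)I)\,JS\big),$$
where $T_i$ is player $i$'s part of $T$. For $\zeta>1$ each $G_i(\zeta)$ is finite and nonzero. So if $M(\zeta)$ is singular, then $\zeta$ is an eigenvalue.

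Under the hypothesis, $M$ is therefore invertible on $(1,\infty)$. So is $M(1)=S$, and hence the inertia is constant on $[1,\infty)$. For large $\zeta$, $M(\zeta)$ is positive definite on $T_A$ and negative definite on $T_B$. The inertia is therefore $(n,m)$. ∎

### B.2 Proof of Theorem 3.1

We construct a quadratic min-max problem, show that it carries an arc that rational curves cannot follow, and embed it in a game.

**Step 1: a quadratic problem.** Let $\delta=\frac14$. For $u,v\in\mathbb R^5$ put
$$Q(u,v)=\tfrac12u^\top\mathbf Au+u^\top v+\tfrac12v^\top\mathbf Cv,$$
$$\mathbf A=-\operatorname{diag}\big(\tfrac74,\tfrac54,\tfrac74,\tfrac54,0\big),\qquad \mathbf C=\mathbf C_0\oplus\mathbf C_0\oplus(4),\qquad \mathbf C_0=\begin{pmatrix}0&\delta\\ \delta&0\end{pmatrix}.$$
Consider the box $|u_j|\le X_j$, $|v_j|\le Y_j$, with $X=(1,1,1,1,5)$ and $Y=(2,2,2,2,1)$. Call a point *stationary* if it satisfies the first-order conditions for minimizing in $u$ and maximizing in $v$.

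**Claim B.1.** *The Hessian of $Q$ is invertible, and $0$ is the only stationary point in any dilate of the box.*

*Proof.* By homogeneity it suffices to treat the box itself. There $|(\mathbf Au)_j|<Y_j$ and $|(\mathbf Cv)_j|<X_j$ for all $j$.

At a stationary point, $u_j=\pm X_j$ gives $\partial_{v_j}Q$ the sign $\pm$, which forces $v_j=\pm Y_j$. Likewise $v_j=\pm Y_j$ forces $u_j=\mp X_j$. So no boundary point is stationary.

An interior stationary point lies in the kernel of the Hessian. A nonzero kernel vector could be rescaled to a stationary point on the boundary, so the kernel is trivial. ∎

**Step 2: an elliptic arc.** Define
$$\mathbf N(a,b)=\begin{pmatrix}\mathbf A+aI&I\\ I&\mathbf C-bI\end{pmatrix},\qquad \hat a=a-\tfrac32,\qquad \Delta=\hat a^2-\delta^2 .$$
This matrix is the direct sum of $\left(\begin{smallmatrix}a&1\\1&4-b\end{smallmatrix}\right)$ and two copies of
$$\mathbf N_0=\begin{pmatrix}\mathbf D&I\\ I&\mathbf C_0-bI\end{pmatrix},\qquad \mathbf D=\operatorname{diag}(\hat a-\delta,\hat a+\delta).$$
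We have $\det\mathbf N_0=\det\big(I+\mathbf D(bI-\mathbf C_0)\big)=f(a,b)$, where
$$f=\Delta(b^2-\delta^2)+2\hat ab+1,\qquad \Delta f=(\Delta b+\hat a)^2-\delta^2(1+\Delta^2).$$
The quartic $1+\Delta^2$ has four distinct roots, given by $\hat a^2=\delta^2\pm i$. As a quadratic in $b$, the polynomial $f$ thus has coprime coefficients and a nonsquare discriminant, so it is irreducible. Its complex zero set is birational to $w^2=1+\Delta^2$, a curve of genus one.

**Claim B.2.** *There is a compact arc $\Gamma\subset\{f=0\}\cap\{a,b>0,\ a+b<2\}$ on which $\mathbf N$ has four negative, two zero and four positive eigenvalues.*

*Proof.* We have $f(\frac12,b)=\frac{15}{16}(b^2-\frac1{16})-2b+1$. This is positive at $b=\frac23$ and negative at $b=\frac34$, so it has a simple root $b_*$ between them.

At $(\frac12,b_*)$, the block $\mathbf C_0-b_*I$ is negative definite. Its Schur complement $\mathbf D+(b_*I-\mathbf C_0)^{-1}$ is singular, with trace
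$$-2+\frac1{b_*-\delta}+\frac1{b_*+\delta}>1 .$$
So $\mathbf N_0$ has two negative eigenvalues, one zero eigenvalue and one positive eigenvalue. The $2\times2$ summand is positive definite, since $\frac12(4-b_*)>1$. These counts persist on a short arc of $\{f=0\}$ through $(\frac12,b_*)$. ∎

**Claim B.3.** *For every $D$ there is $\varepsilon>0$ such that no pair $\varphi=(a,b)$ of rational functions of degree at most $D$ has an image passing within $\varepsilon$ of every point of $\Gamma$.*

*Proof.* Suppose that pairs $\varphi_\nu$ do so with $\varepsilon_\nu\to0$. Some nonzero polynomial $P_\nu$, of degree at most $2D$ in each variable, vanishes on the image of $\varphi_\nu$. Indeed, after clearing denominators this imposes $4D^2+1$ linear conditions on $(2D+1)^2$ coefficients. Normalize and pass to a subsequence with $P_\nu\to P\ne0$. Then $P$ vanishes on $\Gamma$, so $P=f^jR$ with $j\ge1$ and $f\nmid R$.

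Let $E$ be the set of complex zeros of $f$ at which $\Delta(1+\Delta^2)R\ne0$. It is a torus with finitely many punctures, and $a$ is a local coordinate on it. Take two loops in $E$ that cross once. Their Poincaré duals are closed, compactly supported 1-forms $\omega_1,\omega_2$ with $\int_E\omega_1\wedge\omega_2=1$. Let $\Sigma\subset E$ be a connected, relatively compact open set containing their supports and a point of $\Gamma$.

Choose $\rho>0$ so small that for all $(a,b)\in\overline\Sigma$:

- the two roots of $f(a,\cdot)$ are more than $2\rho$ apart;
- $R(a,b+w)\ne0$ whenever $|w|\le\rho$.

The tube $\mathcal T=\{(a,b+w):(a,b)\in\Sigma,\ |w|<\rho\}$ is open in $\mathbb C^2$, and $\pi(a,b+w)=(a,b)$ is a well-defined holomorphic map $\mathcal T\to\Sigma$. The polynomial $P$ has no zero on the compact wall $\{(a,b+w):(a,b)\in\overline\Sigma,\ |w|=\rho\}$. For large $\nu$, neither does $P_\nu$. Hence the image of $\varphi_\nu$ meets $\mathcal T$ and misses the wall.

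It follows that $\Omega=\varphi_\nu^{-1}(\mathcal T)$ is a nonempty open subset of the Riemann sphere, and that $\psi=\pi\circ\varphi_\nu:\Omega\to\Sigma$ is proper and holomorphic. For large $\nu$ the map $\varphi_\nu$ is nonconstant, so it has a pole, and $\Omega$ is not the whole sphere. Every component of $\Omega$ is therefore noncompact, and properness makes $\psi$ nonconstant on it. Thus $\deg\psi\ge1$.

The closed forms $\psi^*\omega_1$ and $\psi^*\omega_2$ have compact support in $\Omega$. They extend by zero to the sphere, where they are exact. Stokes' theorem gives
$$0=\int\psi^*(\omega_1\wedge\omega_2)=\deg\psi,$$
a contradiction. ∎

**Step 3: the game.** Give both players of $A$ the reference strategy $\frac1{18}(X_1,X_1,\dots,X_5,X_5)$. Give both players of $B$ the analogous one built from $Y$. Let $x=(x_1,x_2)$ and $y=(y_1,y_2)$ now denote deviations from these strategies. Both lie in the 18-dimensional space $\mathbf 1^\perp\times\mathbf 1^\perp$.

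Define an isometry from $\mathbb R^5$ into this space by
$$Vu=\tfrac12(w,w),\qquad w=(u_1,-u_1,\dots,u_5,-u_5),$$
and let $\Pi=I-VV^\top$, a projection of rank 13. The profile $(Vu,Vv)$ is feasible exactly when $(u,v)$ lies in the box of Step 1 scaled by $\frac19$.

Put $u^{(i)}_j=x_{i,2j-1}-x_{i,2j}$, and define $v^{(i)}$ from $y_i$ in the same way. For $K>0$ let
$$U_K=\tfrac12u^{(1)\top}\mathbf Au^{(2)}+u^{(1)\top}v^{(1)}+\tfrac12v^{(1)\top}\mathbf Cv^{(2)}+K\,x^\top\Pi y .$$
This is a polymatrix payoff, and $U_K(Vu,Vv)=Q(u,v)$.

Let $S$ be any symmetric matrix within $1/K$ of $\nabla^2U_K$. Take $a_1,a_2,b_1,b_2\in[0,4]$, and put $\bar a=(a_1+a_2)/2$ and $\bar b=(b_1+b_2)/2$. In the splitting $(\operatorname{ran}V)^2\oplus(\operatorname{ran}\Pi)^2$,
$$S+\operatorname{diag}(a_1I,a_2I,-b_1I,-b_2I)=\begin{pmatrix}\mathbf N(\bar a,\bar b)+O(1/K)&O(1)\\ O(1)&K\left(\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right)+O(1)\end{pmatrix}, \tag{3}$$
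with absolute constants. For large $K$, the lower block has inertia $(13,13)$, and its Schur complement is $\mathbf N(\bar a,\bar b)+O(1/K)$. By Claim B.1, $\nabla^2U_K$ is then invertible.

We next show that $0$ is the only NE for large $K$. An NE $(x,y)$ satisfies
$$\langle\nabla_xU_K,x'-x\rangle-\langle\nabla_yU_K,y'-y\rangle\ge0\qquad\text{for all feasible }(x',y').$$
The part of the left side that involves $K$ is $K(x'^\top\Pi y-y'^\top\Pi x)$, and the rest is bounded. For a small absolute constant $\rho'>0$, the profile $(x',y')=\rho'(-\Pi y,\Pi x)$ is feasible. This choice gives
$$\|\Pi x\|^2+\|\Pi y\|^2=O(1/K).$$
So any limit of equilibria as $K\to\infty$ has the form $(Vu,Vv)$. For $x',y'\in\operatorname{ran}V$ the part involving $K$ vanishes, so $(u,v)$ is stationary for $Q$. By Claim B.1 it is $0$. Hence for large $K$ every NE is fully mixed and is a zero of the gradient. The only such zero is $0$.

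By upper hemicontinuity of the set of NE and the implicit function theorem, all games in some neighborhood $\mathcal O_K$ of $U_K$ have a unique NE. It is regular and fully mixed, and its Hessian is within $1/K$ of $\nabla^2U_K$.

**Step 4: instability.** Take a game in $\mathcal O_K$ and positive scalar rules of order at most $d$ that are not unstable. Let $\bar a(\zeta)$ and $\bar b(\zeta)$ be the averages of the functions $c_i$ over teams $A$ and $B$. They are rational of degree at most $2d$.

Fix $(a_0,b_0)\in\Gamma$. The sum $\bar a+\bar b$ runs continuously from $0$ to $\infty$, so for some $\zeta>1$ and some real $t$ we have $(\bar a,\bar b)=(a_0+t,b_0-t)$. By positivity, each $c_i(\zeta)$ lies in $[0,4]$.

By Lemma 2.1, the matrix (3) has inertia $(18,18)$, so its Schur complement has inertia $(5,5)$. On the other hand,
$$\mathbf N(\bar a,\bar b)=\mathbf N(a_0,b_0)+tI,$$
whose fifth and sixth eigenvalues both equal $t$ by Claim B.2. Weyl's inequality gives $|t|=O(1/K)$.

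The curve $(\bar a,\bar b)$ therefore passes within $O(1/K)$ of every point of $\Gamma$. For $K$ large in terms of $d$, this contradicts Claim B.3 with $D=2d$. ∎

### B.3 Proof of Theorem 3.2

If $z^*$ is pure then $T=0$, and stability follows from Section B.1. Item 1 is Lemma 2.1 at $\zeta=1$. In item 2 we have $\lambda_m(\tau_0)=\lambda_{m+1}(\tau_0)$ for some $\tau_0$. The function $\tau(\zeta)$ takes this value, and there (1) fails.

For item 3, put $L=\|S\|\ge\gamma$. We choose a monotone path in the corridor and follow it with one filter per step.

**The path.** Let $t(\tau)$ be the point closest to $0$ in the nonempty interval $[\gamma-\lambda_{m+1}(\tau),\,-\gamma-\lambda_m(\tau)]$. Then every eigenvalue of $S+\tau J+t(\tau)I$ has modulus at least $\gamma$. The functions $\lambda_j$ are 1-Lipschitz, and so is $t$. We have $t(0)=0$ by the definition of $\gamma$. We also have $t(2L)=0$, because $\lambda_m(2L)\le-L$ and $\lambda_{m+1}(2L)\ge L$.

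Hence $a(\tau)=\tau+t(\tau)$ and $b(\tau)=\tau-t(\tau)$ are nondecreasing and 2-Lipschitz, and both go from $0$ to $2L$ on $[0,2L]$.

**The parameters.** Let $h=2L/r$, so that $9h<\gamma$. For $j=1,\dots,r$ set
$$k_j^A=a(jh)-a((j-1)h),\qquad k_j^B=b(jh)-b((j-1)h),\qquad p_j=2^{j-r}h .$$
All gains lie in $[0,2h]$. The Jacobian on $T$ is $I+\eta\mathcal L$, with $\mathcal L$ independent of $\eta$. It suffices to show that $\mathcal L$ is Hurwitz.

**Stability.** Suppose that $s$ is an eigenvalue of $\mathcal L$ with $\operatorname{Re}s\ge0$. Its eigenvector satisfies $\theta_j=p_jz/(s+p_j)$, so $z\ne0$. Therefore
$$\widehat M=S+\operatorname{diag}(\hat c_AI,-\hat c_BI)\ \text{ is singular},\qquad \hat c_A=s+\sum_jk_j^A\frac s{s+p_j},$$
with $\hat c_B$ defined likewise.

Let $\ell$ be the number of indices $j$ with $p_j\le|s|$. Since $|s+p_j|\ge\max(|s|,p_j)$,
$$\sum_{j\le\ell}\Big|\frac s{s+p_j}-1\Big|+\sum_{j>\ell}\Big|\frac s{s+p_j}\Big|\le\sum_{j\le\ell}\frac{p_j}{|s|}+\sum_{j>\ell}\frac{|s|}{p_j}\le4 .$$
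Hence $|\hat c_A-s-a(\ell h)|\le8h$ and $|\hat c_B-s-b(\ell h)|\le8h$.

- If $|s|<h$, then $\widehat M$ is within $9h<\gamma$ of $S+\ell hJ+t(\ell h)I$, so it is invertible.
- If $|s|\ge h$, then $\ell=r$, and both $\hat c_A$ and $\hat c_B$ have real part at least $2L-8h>L$. The Hermitian part of $J\widehat M$ is then positive definite, so $\widehat M$ is invertible.

Both cases contradict singularity. ∎

### B.4 Proof of Theorem 3.3

Let $\mathcal U$ be the space of all payoffs, or of all polymatrix payoffs.

**Regularity.** Fix one of the finitely many faces, with direction space $T$. Let $\mathcal S$ be the space of symmetric matrices on $T$ in which every player's diagonal block is zero. At a point $z$ in the relative interior of the face, a polymatrix payoff can prescribe three things independently: the gradient along $T$, the Hessian in $\mathcal S$, and the gain from deviating to any given unused action.

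By the parametric Sard theorem, for almost every $U$ all critical points in the relative interior of the face have invertible Hessian.

Next consider the pairs $(z,U)$ for which the gradient along $T$ vanishes and some unused action ties with the used ones. They form a semialgebraic set of dimension less than $\dim\mathcal U$, so their projection to $\mathcal U$ is null. Thus, for almost every $U$, all NE are regular. The same count proves the following.

$(*)$ *If $\mathcal B\subset\mathcal S$ is semialgebraic of positive codimension, then for almost every $U$ no NE with this support has its Hessian in $\mathcal B$.*

**The gap.** Suppose that $\iota=0$ and $\gamma=0$. Then $\lambda_m(\tau)=\lambda_{m+1}(\tau)=-t$ for some $\tau>0$ and some $t$. Since $\lambda_m(\tau)<\tau$ and $\lambda_{m+1}(\tau)>-\tau$, we have $|t|<\tau$. So $S$ belongs to
$$\mathcal B=\{S\in\mathcal S:\ \operatorname{corank}\big(S+\operatorname{diag}(aI_n,-bI_m)\big)\ge2\text{ for some }a,b>0\}.$$

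Let $\mathcal B_1=\{S\in\mathcal S:\operatorname{corank}(S+J)\ge2\}$. Let $D$ range over the positive definite matrices that are block diagonal by player. The map $(D,S)\mapsto D(S+J)D$ is injective, because the diagonal blocks $\pm D_i^2$ determine $D$. Its domain has the dimension of the space of all symmetric matrices on $T$. It sends pairs with $S\in\mathcal B_1$ to symmetric matrices of corank at least two, which have codimension three. So $\mathcal B_1$ has codimension at least three in $\mathcal S$.

The set $\mathcal B$ is obtained from $\mathcal B_1$ by the two-parameter family of congruences with $\operatorname{diag}(\sqrt aI,\sqrt bI)$. It therefore has codimension at least one, and $(*)$ applies.

**Existence of index zero.** Assume that all NE are regular. They are then isolated, hence finite in number. Identify the affine hulls of $\mathcal X$ and $\mathcal Y$ isometrically with $\mathbb R^{N_A}$ and $\mathbb R^{N_B}$, and extend $J$ to their product. For large $\mu$ and $w=(u,v)$ define
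$$\Phi(w)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ U(x,y)+\frac\mu2\|x-u\|^2-\frac\mu2\|y-v\|^2 .$$
The inner problem is strongly convex-concave. Its saddle point $\sigma(w)$ is unique and Lipschitz in $w$, and $\nabla\Phi(w)=\mu J(w-\sigma(w))$. By multilinearity, the critical points of $\Phi$ are exactly the NE.

Near an NE, strictness keeps $\sigma(w)$ in the support face. There it is determined by the vanishing of the $T$-component of $\nabla U(\sigma)+\mu J(\sigma-w)$. So $\Phi$ is smooth near the NE. Its Hessian at the NE is $\mu J$ on $T^\perp$ and $\mu J(S+\mu J)^{-1}S$ on $T$. The latter tends to $S$ as $\mu\to\infty$. For large $\mu$, each NE is therefore a nondegenerate critical point of Morse index
$$(N_B-m)+(m+\iota)=N_B+\iota .$$

Let $\Phi_0(w)=\frac\mu2w^\top Jw$. The gradient of $\Phi-\Phi_0$ is bounded. Take a smooth, compactly supported $\chi$ that equals $1$ on the unit ball, and put
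$$\Psi=\Phi_0+\chi(w/R)\,(\Phi-\Phi_0).$$
The gradient of the second term is bounded uniformly in $R\ge1$. So for large $R$, $\Psi$ has the same critical points as $\Phi$ and agrees with $\Phi$ near them. A $C^1$-small change on a compact set avoiding these points makes $\Psi$ smooth and creates no new critical point.

Since $\Psi=\Phi_0$ outside a compact set, $\Psi$ satisfies the Palais–Smale condition, and $\{\Psi\le\pm C\}=\{\Phi_0\le\pm C\}$ for large $C$. Hence
$$H_{N_B}\big(\{\Psi\le C\},\{\Psi\le-C\}\big)\cong\mathbb Z .$$
By the Morse inequalities, some critical point has Morse index $N_B$. It is an NE with $\iota=0$. ∎

### B.5 Proof of Theorem 3.4

**Uniqueness at a table.** We have $|\partial_iW|\le1$ and $\nabla W(0)=0$. For $i\ne l$, let $Z$ be the sum of the other $q-2$ signs, which is even. Then
$$W_{il}:=\partial_i\partial_lW=\tfrac14\mathbb E\big[|Z+2|-2|Z|+|Z-2|\big]=\Pr(Z=0)\ge0 .$$
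Symmetry and multilinearity give $\partial_iW-\partial_lW=(x_l-x_i)W_{il}$.

Consider an NE of (2). Since $\omega_A,\omega_B<1$, the value $x_i=\pm1$ forces $y_i=\pm1$, and $y_i=\pm1$ forces $x_i=\mp1$. So the NE is fully mixed, and
$$y=\omega_A\nabla W(x),\qquad x=-\omega_B\nabla W(y).$$
Taking differences of coordinates yields
$$\big(1+\omega_A\omega_BW_{il}(x)W_{il}(y)\big)(x_i-x_l)=0 .$$
Thus $x=\bar x\mathbf 1$ and $y=\bar y\mathbf 1$. The function $\partial_1W$ is nondecreasing in every coordinate. So $\bar x>0$ would imply $\bar y\ge0$ and then $\bar x\le0$. The case $\bar x<0$ is symmetric. Hence $x=y=0$.

**The Hessian.** We have $\nabla^2W(0)=\rho(\mathbf 1\mathbf 1^\top-I)$, where
$$\rho=2^{2-q}\binom{q-2}{q/2-1}\ge(2q)^{-1/2}.$$
Choose an even $q\ge6$ with $q=O(N^2)$ and $(q-1)\rho>6N+2$. For table $j=1,\dots,N$ put
$$\tau_j=6j,\qquad e_j=2(-1)^j,\qquad \omega_A=\frac{\tau_j-e_j}{(q-1)\rho},\qquad \omega_B=\frac{\tau_j+e_j}{(q-1)\rho}.$$
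Let $U$ be half the sum of the table payoffs. The factor $\frac12$ accounts for the orthonormal coordinates being $x_i/\sqrt2$ and $y_i/\sqrt2$. The unique NE is $0$.

Diagonalize $\mathbf 1\mathbf 1^\top$ at each table. Then $S+\tau J$ splits into blocks
$$\begin{pmatrix}e+\tau-\tau'&1\\1&e-\tau+\tau'\end{pmatrix},\qquad\text{with eigenvalues }\ e\pm\sqrt{(\tau-\tau')^2+1}.$$
Table $j$ contributes one *large* block, with $(\tau',e)=(\tau_j,e_j)$. It also contributes $q-1$ *small* blocks, with $(\tau',e)=-(\tau_j,e_j)/(q-1)$ and so $|e|\le\frac25$.

For every $\tau$, the upper eigenvalue of a block $(\tau',e)$ exceeds the lower eigenvalue of a block $(\tau'',e')$ by at least
$$\sqrt{(\tau'-\tau'')^2+4}-|e-e'| .$$
This equals $2$ for identical blocks and is at least $\frac65$ for two small blocks. In all other cases it is at least $\sqrt{40}-4>2$. So $\lambda_m$ is the largest lower eigenvalue, $\lambda_{m+1}$ is the smallest upper one, and they differ by at least $1$.

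At $\tau=0$, each block has one eigenvalue above $\frac12$ and one below $-\frac12$. Hence $\iota=0$ and $\gamma\ge\frac12$. Also $\|S\|\le6N+3$.

As in Section B.2, all games in a neighborhood of $U$ have a unique NE, which is fully mixed and has Hessian within $\frac14$ of this one. For these games $\iota=0$, $\gamma\ge\frac14$ and $\kappa\le24N+16$. Moreover,
$$\lambda_m(\tau_j)\ge e_j-\tfrac54,\qquad \lambda_{m+1}(\tau_j)\le e_j+\tfrac54 . \tag{4}$$

**Counting zeros.** Suppose that the shared rules are not unstable. Let $\zeta_j$ be the first point of $[1,\infty)$ at which $\tau(\zeta)=\tau_j$. Then $1<\zeta_1<\dots<\zeta_N$. By (1) and (4), $-t(\zeta_j)$ has the sign of $e_j$, and these signs alternate.

So $t$ has at least $N-1$ zeros in $(\zeta_1,\zeta_N)$, and one more at $\zeta=1$. It is a nonzero rational function of degree at most $d_A+d_B$. Therefore $d_A+d_B\ge N$. ∎

### B.6 Proof of Theorem 3.5

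By Theorem 3.3 and $(*)$, almost every game has a regular NE of index zero at which $S_{ij}\ne0$ for all mixing players $i\in A$ and $j\in B$. Consider the linear system
$$\dot z_i=\eta_i\big[-(JSz)_i-k_i(z_i-\theta_i)\big],\qquad \dot\theta_i=\eta_ip_i(z_i-\theta_i), \tag{5}$$
where subscripts now denote players. It suffices to make (5) Hurwitz and then multiply all $\eta_i$ by a small constant.

We do so for every symmetric $S$ with inertia $(n,m)$ and nonzero cross-team entries, by induction on $n+m$. The case $n+m=0$ is trivial.

**Choosing the slowest players.** Let $R=S^{-1}$. If $J_{ii}R_{ii}>0$ for some $i$, take $\mathcal I=\{i\}$.

Otherwise both teams are present, since $S$ would be definite if one were absent. Some $R_{ij}$ with $i\in A$ and $j\in B$ is nonzero, since $S$ is not block diagonal by team. Take $\mathcal I=\{i,j\}$. Here $R_{ii}\le0\le R_{jj}$, so $\det R_{\mathcal I\mathcal I}<0$.

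In both cases the principal submatrix $S''$ of $S$ on the remaining players is invertible, and its Schur complement is $S'=(R_{\mathcal I\mathcal I})^{-1}$. The matrix $S'$ has the same inertia as $J_{\mathcal I\mathcal I}$. So $S''$ satisfies the induction hypothesis, and we fix parameters that stabilize it.

**Stabilizing $S'$.** For a single player, take $k_i=0$. For a pair,
$$S'=\begin{pmatrix}-\alpha&\nu\\ \nu&\beta\end{pmatrix},\qquad \alpha,\beta\ge0,\quad \nu\ne0 .$$
Choose $\eta_i=1/\eta_j$ with $|\eta_i\alpha-\eta_j\beta|<2|\nu|$. Then $-\operatorname{diag}(\eta_i,\eta_j)J_{\mathcal I\mathcal I}S'$ has nonreal eigenvalues $\varrho,\bar\varrho$.

Let both players use $\eta k=|\varrho|$ and $\eta p=\bar p$. As in Theorem 3.5 of Kalogiannis et al., the eigenvalues of (5) for $S'$ are the roots of
$$s^2+s\,(\bar p+|\varrho|-\varrho)-\varrho\bar p=0$$
and their conjugates. For small $\bar p>0$ these roots are
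$$\varrho-|\varrho|+O(\bar p)\qquad\text{and}\qquad \frac{\bar p\,\varrho}{|\varrho|-\varrho}+O(\bar p^2).$$
Both have negative real part, because $\operatorname{Re}\varrho<|\varrho|$.

**Combining the two.** Multiply the step sizes in $\mathcal I$ by $\epsilon$. The matrix of (5) takes the form
$$\begin{pmatrix}\epsilon\mathcal L_{11}&\epsilon\mathcal L_{12}\\ \mathcal L_{21}&\mathcal L_{22}\end{pmatrix}.$$
Such a matrix is Hurwitz for small $\epsilon>0$ whenever $\mathcal L_{22}$ and $\mathcal L_{11}-\mathcal L_{12}\mathcal L_{22}^{-1}\mathcal L_{21}$ are Hurwitz (Kokotović et al., 1986, Chapter 2).

The first of these is the system for $S''$. The second is the system for $S'$, because the remaining players are at rest exactly when $\theta_l=z_l$ and $(Sz)_l=0$ for all $l\notin\mathcal I$. This completes the induction. ∎
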